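# A short proof of the tightest interval-valued estimator theorem for discrete-time linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the theorem of Bako and Andrieu on the tightest open-loop interval-valued estimator for a Schur stable discrete-time linear system. We show that (i) enclosure, tightness and stability all follow from the exact range of one state component, which is given by a classical identity for real intervals; (ii) the truncated and closed-loop estimators follow in a few lines, under stability and detectability respectively; (iii) the argument extends to switched systems with a known switching signal, where the original gain formula needs a correction.

## 1 Introduction

When the initial state and the inputs of a system are known only through upper and lower bounds, it is natural to estimate the state by bounds as well. This is the purpose of interval-valued estimators, which go back to [7]. A given system has many such estimators, so one would like to know the smallest. For Schur stable discrete-time linear time-invariant (LTI) systems, the answer is the main theorem of Bako and Andrieu [2, Theorem 1].

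Their proof stacks the past inputs into one vector and invokes a lemma from their continuous-time work. As proved in [1, Lemma 1], that lemma solves two optimization problems per component by means of sign vectors, and then tests a competing interval against the optimizers. Related enclosures are obtained in reachability analysis by propagating sets or support functions [5, 6], and in estimation from reachable sets or the explicit state response [9, 12]. The time-varying radius formula, for zero initial state, also appears in [13, Lemma 3.2].

We compute instead the set of values of a single state component, using only

$$a[-1,1]+b[-1,1]=(|a|+|b|)[-1,1].$$

Because the result is an equality of sets, it gives enclosure and tightness together. It also shows that every bound is reached by a trajectory, so the estimator inherits the stability of the system. No optimization problem, extremal input, set representation or separate estimate of the radius is needed.

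The extent of this simplification should be stated plainly. The earlier proof is already elementary. The identity above is textbook interval arithmetic, and our use of it is the linear case of Moore's principle that interval evaluation is exact when each variable occurs once [10, 11]. The gain over [1, 2] is therefore in the number of steps. Relative to Moore's principle, we claim no new idea.

The second part of the note treats the other two contributions announced in [2], namely closed-loop design and switched systems. The implication (B) ⇒ (C) of [2, Theorem 6] turns out to be false as stated. We give a counterexample and prove a corrected version, in which the gain depends on two consecutive modes. We do not revisit the realization criterion or the LTI gain computation of [2].

**Outline.** Section 2 states the problem and the two elementary facts we use. Section 3 proves the main theorem. Sections 4 and 5 deal with output injection and with switching. Section 6 contains the counterexample, and Section 7 concludes.

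**Notations.** Absolute values and the relation $\le$ are entrywise, while $\preceq$ is the semidefinite order. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, so that $M$ and $|M|$ have the same norm. The spectral radius of $A$ is $\rho(A)$. Sums of sets are Minkowski sums, and $J=[-1,1]$.

## 2 Preliminaries

### 2.1 The estimation problem

Consider the system

$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+v(t),\qquad t\in\mathbb Z_+, \tag{1}$$

with $x(t)\in\mathbb R^n$. An *interval* with center $c$ and radius $p\ge0$ is a set $\langle c,p\rangle=\{z: c-p\le z\le c+p\}$.

**Assumption 1.** We have $x(0)\in\langle c_x(0),p_x(0)\rangle$, $w(t)\in\langle c_w(t),p_w(t)\rangle$ and $v(t)\in\langle c_v(t),p_v(t)\rangle$ for all $t$, where the centers and radii are known and bounded.

Every trajectory that meets these constraints is called *admissible*.

**Definition 1** ([2]). An *interval-valued estimator* computes causally, from the known bounds and possibly from $y$, a sequence of intervals such that:

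1. the interval at time $t$ contains $x(t)$, for every admissible trajectory;
2. the endpoints are bounded whenever the data supplied to the estimator are bounded (BIBO stability).

It is *open-loop* if it uses neither $y$ nor the bounds on $v$.

**Definition 2** ([2]). An interval containing a set $\mathcal S$ is the *tightest* one if it is included in every interval containing $\mathcal S$. An open-loop estimator is the tightest if it returns, at each time $t$, the tightest interval containing
$$\mathcal X(t)=\{x(t): x \text{ admissible}\}.$$

### 2.2 Two facts about intervals

First, for all real $a$ and $b$,

$$aJ+bJ=(|a|+|b|)J. \tag{2}$$

Since $J=-J$, we may assume $a,b\ge0$. Then $\subset$ is the triangle inequality, and $\supset$ follows from $(a+b)u=au+bu$. By induction, (2) holds for any finite number of terms.

Second, an interval of $\mathbb R^n$ is the Cartesian product of its sides. It therefore contains a set if and only if each side contains the corresponding coordinate projection of that set.

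## 3 Open-loop estimation for LTI systems

### 3.1 The tightest estimator

**Theorem 1** ([2, Theorem 1]). *Under Assumption 1, let*

$$c_x(t)=A^tc_x(0)+\sum_{k=0}^{t-1}A^{t-1-k}B\,c_w(k),\qquad p_x(t)=|A^t|\,p_x(0)+\sum_{k=0}^{t-1}|A^{t-1-k}B|\,p_w(k). \tag{3}$$

*If $\rho(A)<1$, then $\langle c_x(t),p_x(t)\rangle$, $t\in\mathbb Z_+$, is the tightest open-loop interval-valued estimator for (1).*

*Proof.* The solution of (1) is

$$x(t)=A^tx(0)+\sum_{k=0}^{t-1}A^{t-1-k}Bw(k). \tag{4}$$

The scalars $x_j(0)-c_{x,j}(0)$ and $w_l(k)-c_{w,l}(k)$ range independently over $p_{x,j}(0)J$ and $p_{w,l}(k)J$. By (2), the set of values of $x_i(t)-c_{x,i}(t)$ is therefore exactly

$$\sum_j (A^t)_{ij}\,p_{x,j}(0)J+\sum_{k=0}^{t-1}\sum_l (A^{t-1-k}B)_{il}\,p_{w,l}(k)J\;=\;p_{x,i}(t)J. \tag{5}$$

Thus $\mathcal X(t)$ and $\langle c_x(t),p_x(t)\rangle$ have the same coordinate projections, and so they are contained in the same intervals. This proves both enclosure and tightness.

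By the root test and Gelfand's formula $\|A^k\|^{1/k}\to\rho(A)$ [8], the number $\kappa=\sum_{k\ge0}\|A^k\|$ is finite. Hence (4) gives the usual bound

$$\|x(t)\|\le\kappa\max\Big\{\|x(0)\|,\ \sup_k\|Bw(k)\|\Big\}. \tag{6}$$

For bounded data, this bounds all admissible trajectories uniformly. By (5), each endpoint $c_{x,i}(t)\pm p_{x,i}(t)$ is the value $x_i(t)$ of one of them, so the estimator is BIBO stable. ∎

**Remark 1.** Equality (5) holds for every $A$. Consequently, if the admissible trajectories have any bounded interval enclosure, then (3) is bounded too, whether or not $A$ is Schur stable.

### 3.2 Truncation

To limit the cost of (3), the authors of [2] restart the solution formula $q\ge1$ steps in the past. They set $\hat p_q(t)=p_x(t)$ for $t\le q$ and, for $t>q$,

$$\hat p_q(t)=|A^q|\,\hat p_q(t-q)+d(t),\qquad d(t)=\sum_{k=t-q}^{t-1}|A^{t-1-k}B|\,p_w(k). \tag{7}$$

The next statement contains [2, Proposition 1]. The proof given there solves the recursion (7), which can be avoided.

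**Proposition 1.** *Under Assumption 1, $p_x(t)\le\hat p_q(t)$ for all $t$. If $\rho(|A^q|)<1$, then $\langle c_x,\hat p_q\rangle$ is an interval-valued estimator. When $\rho(A)<1$, this condition holds for all sufficiently large $q$.*

*Proof.* For $t>q$, applying $|A^qM|\le|A^q||M|$ to the terms of (3) that are not in $d(t)$ gives
$$p_x(t)\le|A^q|\,p_x(t-q)+d(t).$$
Hence $p_x\le\hat p_q$ by induction, and enclosure follows from (5).

Suppose $\rho(|A^q|)<1$. Then $|A^{qk}|\le|A^q|^k\to0$, so $\rho(A)<1$ and $c_x$ is bounded by (6). For $r=1,\dots,q$, the sequence $k\mapsto\hat p_q(r+kq)$ solves an LTI recursion with matrix $|A^q|$ and bounded input. It is bounded by (6), applied to that recursion.

Finally, $\rho(|A^q|)\le\|A^q\|$, which tends to zero when $\rho(A)<1$. ∎

## 4 Closed-loop estimation

For any gain $L$, the state of (1) satisfies

$$x(t+1)=Fx(t)+Gs(t),\qquad F=A-LC,\quad G=[\,B\ \ L\ \ {-L}\,]. \tag{8}$$

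Here the stacked vector $s=(w,y,v)$ lies in the interval with center $c_s=(c_w,y,c_v)$ and radius $p_s=(p_w,0,p_v)$.

Let $\mathcal X_L(t)$ be the set of states of (8) at time $t$ when $x(0)$ and the $s(k)$ range freely over their intervals. As in [2], closed-loop tightness refers to these sets, which may be larger than the set of states consistent with the measurements. Define $c^L$, $p^L$ and $\hat p^L_q$ by (3) and (7), with $(F,G,c_s,p_s)$ in place of $(A,B,c_w,p_w)$.

**Theorem 2** (cf. [2, Theorems 3 and 4]). *Let Assumption 1 hold, and let $(A,C)$ be detectable, so that $\mathcal L=\{L:\rho(A-LC)<1\}$ is nonempty.*

*(a) For $L\in\mathcal L$, the sequence $\langle c^L,p^L\rangle$ is an interval-valued estimator. At time $t$ it is the tightest interval containing $\mathcal X_L(t)$.*

*(b) Suppose $y$ comes from an admissible trajectory $x$. Then the interval with endpoints*
$$\sup_{L\in\mathcal L}\big(c^L(t)-p^L(t)\big)\quad\text{and}\quad\inf_{L\in\mathcal L}\big(c^L(t)+p^L(t)\big),$$
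*taken entrywise, contains $x(t)$. It is included in every interval that contains some $\mathcal X_L(t)$ with $L\in\mathcal L$. It is bounded uniformly in $t$ if $y$ is bounded.*

*(c) For $L\in\mathcal L$, the sequence $\langle c^L,\hat p^L_q\rangle$ is an interval-valued estimator for all sufficiently large $q$. If $\rho(|A-LC|)<1$, one may take $q=1$.*

*Proof.* Parts (a) and (c) are Theorem 1 and Proposition 1 applied to (8). The interval in (b) is the intersection of the intervals in (a). It contains $x(t)$ because all of them do, and its other two properties hold because it is included in each of them. ∎

## 5 Extension to switched linear systems

### 5.1 Setting

Replace $(A,B,C)$ in (1) by $(A_{\sigma(t)},B_{\sigma(t)},C_{\sigma(t)})$, where $\sigma$ is an arbitrary but known signal with values in a finite set $\mathbb S$. For known gains $L(t)$, equation (8) becomes

$$x(t+1)=F(t)x(t)+G(t)s(t), \tag{9}$$

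with $F(t)=A_{\sigma(t)}-L(t)C_{\sigma(t)}$ and $G(t)=[\,B_{\sigma(t)}\ \ L(t)\ \ {-L(t)}\,]$.

Put $\Phi(t,k)=F(t-1)\cdots F(k)$ and $\Phi(k,k)=I$. Let $c$ be the solution of (9) with initial state $c_x(0)$ and input $c_s$, and define

$$p(t)=|\Phi(t,0)|\,p_x(0)+\sum_{k=0}^{t-1}|\Phi(t,k+1)G(k)|\,p_s(k), \tag{10}$$

$$\hat p(t+1)=|F(t)|\,\hat p(t)+|G(t)|\,p_s(t),\qquad \hat p(0)=p_x(0). \tag{11}$$

The computation (5) applies with $\Phi(t,0)$ and $\Phi(t,k+1)G(k)$ in place of $A^t$ and $A^{t-1-k}B$. Thus $\langle c(t),p(t)\rangle$ is the tightest interval containing the states of (9) when $x(0)$ and $s$ range freely, and each of its scalar endpoints is attained. Also $p\le\hat p$, by the induction used in Proposition 1. Only stability remains to be ensured.

### 5.2 A sufficient condition for stability

Condition (B) of [2, Theorem 6] asks for diagonal matrices $\Lambda_i\succ0$, matrices $X_{ji}\ge0$ and $Y_{ji}$, and a number $\eta>0$ such that

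$$\begin{bmatrix}\Lambda_j&X_{ji}\\X_{ji}^\top&\Lambda_i-\eta I\end{bmatrix}\succeq0,\qquad |\Lambda_jA_i-Y_{ji}C_i|\le X_{ji}\qquad\text{for all } i,j\in\mathbb S. \tag{12}$$

We use it through the switched Lyapunov function argument of [3].

**Theorem 3.** *Let Assumption 1 and (12) hold, let $\sigma$ be known, and choose*

$$L(t)=\Lambda_j^{-1}Y_{ji},\qquad (i,j)=(\sigma(t),\sigma(t+1)). \tag{13}$$

*Then there are $K>0$ and $\lambda\in(0,1)$, independent of $\sigma$, such that*

$$\big\||F(t-1)|\cdots|F(k)|\big\|\le K\lambda^{t-k}\qquad (t>k\ge0). \tag{14}$$

*Moreover, $\langle c,p\rangle$ and $\langle c,\hat p\rangle$ are interval-valued estimators for the switched system.*

*Proof.* Choose $\lambda\in(0,1)$ with $(1-\lambda^2)\Lambda_i\preceq\eta I$ for all $i$. Taking a Schur complement in (12) gives
$$X_{ji}^\top\Lambda_j^{-1}X_{ji}\preceq\Lambda_i-\eta I\preceq\lambda^2\Lambda_i .$$
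Since the $\Lambda_i$ are diagonal, the norms $\nu_i(z)=(z^\top\Lambda_iz)^{1/2}$ are nondecreasing on $\mathbb R^n_+$, and (12) gives $|F(t)|\le\Lambda_j^{-1}X_{ji}$ for $(i,j)$ as in (13). Hence, for $z\ge0$,
$$\nu_j(|F(t)|z)\le\nu_j(\Lambda_j^{-1}X_{ji}z)\le\lambda\,\nu_i(z).$$
Chain these inequalities along $\sigma$, starting from the all-ones vector $\mathbf 1$. This yields (14), because the finitely many norms $\nu_i$ are equivalent to $\|\cdot\|$ and $\|M\|=\|M\mathbf 1\|$ for $M\ge0$.

The matrix $|\Phi(t,k)|$ is at most the product in (14), and $G(t)$ takes finitely many values. For bounded data, a geometric series therefore bounds $\hat p$ and, uniformly, the solutions of (9) considered above. This covers $c$, and it covers $c\pm p$ because these endpoints are attained. ∎

With the gain (13), the estimate of $x(t+1)$ uses the modes up to time $t+1$ only, so it is causal.

**Remark 2.** Condition (A) of [2, Theorem 6] asks for gains $L_i$, diagonal matrices $P_i\succ0$ and $\gamma>0$ such that
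$$|A_i-L_iC_i|^\top P_j|A_i-L_iC_i|\preceq P_i-\gamma I\qquad\text{for all } i,j.$$
As observed there, (12) then holds with $\Lambda_i=P_i$, $\eta=\gamma$, $Y_{ji}=P_jL_i$ and $X_{ji}=P_j|A_i-L_iC_i|$, by a Schur complement. In this case (13) reduces to $L(t)=L_{\sigma(t)}$. Hence (A) does imply that $\{|A_i-L_iC_i|\}$ is uniformly exponentially stable.

## 6 A numerical counterexample

The implication (B) ⇒ (C) of [2, Theorem 6] asserts that (12) makes $\{|A_i-L_iC_i|\}$ uniformly exponentially stable for the gains $L_i=\Lambda_i^{-1}Y_{ii}$. We test it on a familiar pair of nilpotent matrices with an unstable product. Take $\mathbb S=\{1,2\}$, $A_1=A_2=0$, $C_1=C_2=I_2$, $\eta=1$ and

$$N=\begin{bmatrix}0&2\\0&0\end{bmatrix},\qquad \Lambda_1=\operatorname{diag}(1,5),\qquad \Lambda_2=\operatorname{diag}(5,1).$$

Set $X_{11}=Y_{11}=N$, $X_{22}=Y_{22}=N^\top$, and $X_{ji}=Y_{ji}=0$ for $i\ne j$.

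The entrywise inequalities in (12) hold with equality. The semidefinite inequalities hold for $i\neq j$ because $\Lambda_i\succeq I$. They hold for $i=j$ because
$$N^\top\Lambda_1^{-1}N=\operatorname{diag}(0,4)=\Lambda_1-I,\qquad N\Lambda_2^{-1}N^\top=\operatorname{diag}(4,0)=\Lambda_2-I.$$
However, the prescribed gains are $L_1=N$ and $L_2=N^\top$, and
$$|A_1-L_1C_1|\,|A_2-L_2C_2|=NN^\top=\operatorname{diag}(4,0)$$
has unbounded powers.

The reason is that (12) controls only those products of the matrices $\Lambda_j^{-1}X_{ji}$ in which consecutive indices match. The example refutes the gain formula for an arbitrary solution of (12). It does not exclude the existence of other stabilizing gains $L_i$.

## 7 Conclusion

For a Schur stable LTI system, the tightest open-loop interval-valued estimator is obtained by adding real intervals in the solution formula. The resulting equality gives enclosure and tightness, and transfers stability from the system to the estimator. The same computation applies with output injection and with known switching. In the switched case, the inequalities of [2] guarantee stability once the gain is indexed by two consecutive modes. Other design methods are surveyed in [4].
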